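# Complexity Analysis of Inertial Forward–Backward Algorithms under Unknown Conditioning: An Iterated-Logarithm Law for Parameter Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how often the coefficients of an inertial method must be re-tuned when the growth constant $\mu$ of a convex problem is unknown. A method with $m$ stages fixes its coefficients at the start of each stage, using everything observed so far. For a budget of $N$ gradient evaluations, we prove that the best guarantee of the form $\exp(1-N\sqrt{\mu/L}/g)$, valid for all $\mu$, has $g$ of the order of the $m$-times iterated logarithm of $N$. Hence $\log^*N$ stages, up to an additive constant, are necessary and sufficient for the optimal accelerated rate. The lower bound allows randomization and unlimited memory. The upper bound is attained on composite problems by a restarted forward–backward algorithm with subgradient correction. For methods that are never re-tuned, we show that the rate $\exp(-W(d\sqrt{\mu/L}))$ is attainable exactly when $\int_1^\infty W(u)u^{-2}du<\infty$, and that no stopping rule restores the optimal complexity.

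**Keywords.** *Accelerated forward–backward method, Hessian-driven damping, Restart, Quadratic growth, Lower complexity bounds*

**MSC codes.** *90C25, 90C60, 65K05, 68Q25*

## 1 Introduction

This paper concerns the problem

$$\min_{u\in\mathbb R^n}\Phi(u)=\phi(u)+\psi(u),\tag{1}$$

where $\phi$ is convex with an $L$-Lipschitz gradient and $\psi$ is proper, closed and convex. FISTA [7] reduces the objective gap at the rate $\mathcal O(1/d^2)$. Its interpretation as a dynamical system with vanishing damping [21], and the addition of Hessian-driven damping [4], have produced a large family of related algorithms. Extending work of He and Fang [11], Barik and Pattanaik [6] study the scheme

$$\begin{aligned}\nu_d&=\zeta_d+\frac{t_{d-1}-1}{t_d}(\zeta_d-\zeta_{d-1})+\beta\sqrt s\,\frac{t_{d-1}}{t_d}\,G_{d-1},\\ \zeta_{d+1}&=\mathrm{Prox}_{\gamma\psi}\big(\nu_d-\gamma\nabla\phi(\nu_d)\big),\qquad G_d=(\nu_d-\zeta_{d+1})/\gamma,\end{aligned}\tag{2}$$

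with $t_d=(d+\alpha\theta)/(\alpha-1)$ and $\gamma=s+\beta\sqrt s$.

Their theory gives the same order of convergence for all $\alpha>3$ and $\theta\ge0$, yet the choice matters in their experiments. They compare 72 pairs on a Lasso problem and select $(\alpha,\theta)=(90,10)$, while for logistic regression they use $(60,5)$. Problems such as the Lasso have quadratic growth on sublevel sets [8], with a constant $\mu$ that is rarely known. A method tuned to $\mu$ attains the rate $\exp(-cd\sqrt{\mu/L})$, which is optimal [16]. This raises two questions. What can a single choice of coefficients achieve on all problems at once? If that falls short of the optimal rate, how much tuning closes the gap?

Earlier work has concentrated on two extremes. At the first, all coefficients are fixed in advance. The damping $\alpha/t$ then gives polynomial rates under strong convexity [21], and FISTA converges linearly with a proven factor $1-\mathcal O(\mu/L)$ [13]. Aujol, Dossal and Rondepierre [5] obtained the optimal complexity for one prescribed accuracy $\varepsilon$ by taking $\alpha$ of order $\log(1/\varepsilon)$. Arjevani and Shamir [3] showed that no such method, knowing only $L$, improves on the factor $(1-\mu/L)^d$ for every $\mu$ at once. They interpreted this as a barrier of order $(L/\mu)\log(1/\varepsilon)$. Corollary 10 below shows that there is no such barrier when $L/\mu$ is large.

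At the second extreme, the run is monitored and restarted adaptively [2, 10, 17, 18, 22]. The optimal order can then be reached without knowing $\mu$ [2], at the cost of repeated tests during the run. Between the extremes, Roulet and d'Aspremont [19] search a grid of restart schedules and lose a squared logarithmic factor. To our knowledge, the rate has not been determined as a function of the number of times the method may react to what it has seen.

**Main Contribution**

Let $\ell_0=N$ and $\ell_{q+1}=\max\{1,\log_2\ell_q\}$, and let $\log^*N$ be the first $q$ with $\ell_q=1$.

(a) The least factor by which a method with $m$ stages and budget $N$ falls short of the accelerated exponent is of order $\ell_m$, with absolute constants (Theorem 8). It is thus $\log N$ without re-tuning, $\log\log N$ after one re-tuning, and so on. It is bounded exactly when $m\ge\log^*N-\mathcal O(1)$.

(b) The upper bound is attained by restarting (2). It holds for composite problems with quadratic growth and uses at most $2m-1$ objective values (Theorem 7).

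(c) For coefficients fixed in advance, we characterize the attainable rates (Theorem 9 and Corollary 10).

(d) Coefficients fixed in advance cannot give the complexity $\mathcal O(\sqrt{L/\mu}\log(1/\varepsilon))$ for all $\mu$ and $\varepsilon$, whatever stopping rule is used (Theorem 11).

Several ingredients are known. Lemma 1 is a form of the logarithmic-integral bound for fast decreasing polynomials, where the integral condition of Corollary 10 also appears [12]. Lemma 2 is the usual energy estimate [6, 7, 11]. Interleaving restarts of dyadic lengths goes back to Luby, Sinclair and Zuckerman [14], and Lemma 5 uses Nesterov's chain function [16]. Iterated logarithms arise for bandit problems with limited adaptivity in [1]. The main new tool is the nested nonquadratic construction of Sect. 4. Quadratic functions cannot give the lower bounds in (a) or (d); see Remark 1.

Sect. 2 defines the classes of methods. Sect. 3 presents the algorithms, Sect. 4 constructs the hard functions, and Sect. 5 proves the theorems. Sect. 6 concludes.

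## 2 Preliminaries

We write $S=\arg\min\Phi$ and $\Delta(u)=\Phi(u)-\min\Phi$. The starting point is $\zeta_0\in\operatorname{dom}\psi$, and $\log$ is the natural logarithm.

**Assumption 1.** *The functions $\phi,\psi$ are as in (1), $S\neq\varnothing$, and for some $\mu\in(0,L]$,*
$$\Delta(u)\ge\tfrac\mu2\operatorname{dist}^2(u,S)\quad\text{whenever }\Phi(u)\le\Phi(\zeta_0).$$

A function with a Lipschitz gradient has *curvature in $[a,b]$* if its Hessian lies between $aI$ and $bI$ almost everywhere. Assumption 1 holds when $\psi=0$ and $\phi$ has curvature in $[\mu,L]$. The lower bounds use only this case, so we define the classes of methods for it.

**Definition 1.** A *method with budget $N$* generates the points
$$y_k=\zeta_0-\sum_{i<k}h_{k,i}\nabla\phi(y_i),\qquad k=0,\dots,N.\tag{3}$$
It receives the answer $(\phi(y_k),\nabla\phi(y_k))$ for each $k<N$ and returns $y_N$. It has *$m$ stages* if $\{0,\dots,N\}$ is divided into at most $m$ consecutive intervals and, at the start of each interval $I$, the method selects the end of $I$ and all scalars $h_{k,i}$ with $k\in I$. The selection may depend in any way on $N$, $L$, $\zeta_0$, all earlier answers and a random seed.

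The queries within a stage are still sequential; only their coefficients are frozen.

**Definition 2.** A method has *overhead* $g\ge1$ if, for every $n$, $\zeta_0$, $\mu\in(0,L]$ and $\phi$ with curvature in $[\mu,L]$, the bound
$$\Delta(y_N)\le\exp\Big(1-\frac{N\sqrt{\mu/L}}{g}\Big)\Delta(\zeta_0)\tag{4}$$
holds with probability at least $1/2$. We denote by $g_m(N)$ the infimum of the overheads of methods with budget $N$ and $m$ stages.

An *open-loop method* is an infinite sequence (3) whose coefficients depend only on $L$. After $d$ gradient evaluations it reports a point $\zeta_d$, equal to $\zeta_0$ minus a fixed linear combination of those gradients. Scheme (2) with any preset parameters is open-loop, as are the heavy-ball method and all scheduled restarts.

For a real polynomial $p$ with $p(0)=1$ and an integer $j\ge1$, put
$$K_j(p)=\max\Big\{0,\ -\log\max_{4^{-j}\le\lambda\le1}|p(\lambda)|\Big\}.$$

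**Lemma 1.** *If $\deg p\le d$ and $p(0)=1$, then $\sum_{j\ge1}2^jK_j(p)\le7d$.*

*Proof.* Since $K_j(p)$ is nonincreasing in $j$, it suffices to bound the sum over $j\le J$ when $K_J(p)>0$. Put $\sigma=2^{-J}$, so that $|p|\le1$ on $[\sigma^2,1]$.

The arcsine probability measure $\varpi$ on $[A,B]\subset(0,\infty)$ satisfies the classical relations [20]
$$\int\log|x-z|\,d\varpi(x)\ge\log\frac{B-A}4\quad(z\in\mathbb C),\qquad\int\log x\,d\varpi(x)=2\log\frac{\sqrt A+\sqrt B}2.$$
Take $[A,B]=[1,\sigma^{-2}]$. The polynomial $x^dp(1/x)$ is monic of degree $d$. Factoring it and using $\sigma\le1/2$, we get
$$\int\log\frac1{|p(1/x)|}\,d\varpi(x)\le d\log\frac{1+\sigma}{1-\sigma}\le 2\sigma d\log3.$$
In the variable $\lambda=1/x$, the density of $\varpi$ is
$$\frac{\sigma}{\pi\lambda\sqrt{(1-\lambda)(\lambda-\sigma^2)}}\ge\frac\sigma\pi\lambda^{-3/2}.$$
The integral of $\lambda^{-3/2}$ over $[4^{-j},4^{1-j}]$ is $2^j$, and $\log(1/|p|)\ge K_j(p)$ on that interval for $j\le J$. Hence $\sum_{j\le J}2^jK_j(p)\le2\pi d\log3\le7d$. □

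We also use Markov's inequality [9]: if $\deg p\le N$, then $\max_{[a,b]}|p'|\le\frac{2N^2}{b-a}\max_{[a,b]}|p|$. It implies that the maximum of $|p|$ over $2N^2+1$ equally spaced points of $[a,b]$, endpoints included, is at least $\frac12\max_{[a,b]}|p|$.

## 3 Restarted algorithms with subgradient correction

Fix $s\ge1/(2L)$ and $\beta\ge0$ such that $\gamma=s+\beta\sqrt s$ satisfies the step-size condition $L\gamma^2\le s+2\beta\sqrt s$ of [6]. The choice $\beta=0$, $s=1/L$ gives FISTA.

---
**Algorithm 1** Block of length $T$ started at $x$

**Initialize:** $\zeta_0=\nu_0=x$, $t_0=1$.

**for** $d=0,\dots,T-1$ **do**

Step i: $\zeta_{d+1}=\mathrm{Prox}_{\gamma\psi}(\nu_d-\gamma\nabla\phi(\nu_d))$ and $G_d=(\nu_d-\zeta_{d+1})/\gamma$.

Step ii: $t_{d+1}=\big(1+\sqrt{1+4t_d^2}\big)/2$.

Step iii: $\nu_{d+1}=\zeta_{d+1}+\frac{t_d-1}{t_{d+1}}(\zeta_{d+1}-\zeta_d)+\beta\sqrt s\frac{t_d}{t_{d+1}}G_d$.

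**return** $\zeta_T$

---

A *block of level $j$* has length $5\cdot2^j$. When several blocks are run, each starts at the output of the previous one.

**Lemma 2.** *For all $w\in\operatorname{dom}\psi$ and $d\ge1$, Algorithm 1 satisfies*
$$\Phi(\zeta_d)-\Phi(w)\le4L\|x-w\|^2/d^2.\tag{5}$$
*In particular $\Phi(\zeta_d)\le\Phi(x)$. If $\Delta(x)\ge\frac\mu2\operatorname{dist}^2(x,S)$, $\mu\ge4^{-j}L$ and $d\ge5\cdot2^j$, then $\Delta(\zeta_d)\le\Delta(x)/e$.*

*Proof.* We have $G_d-\nabla\phi(\nu_d)\in\partial\psi(\zeta_{d+1})$. Convexity, the descent lemma and the step-size condition give
$$\Phi(\zeta_{d+1})-\Phi(w)\le\langle G_d,\nu_d-w\rangle-\Big(\gamma-\frac{L\gamma^2}2\Big)\|G_d\|^2\le\langle G_d,\nu_d-w\rangle-\frac s2\|G_d\|^2.$$
Put $z_d=t_d\nu_d-(t_d-1)\zeta_d$ and $t_{-1}=0$. Step iii gives $z_{d+1}=z_d-st_dG_d$. Multiply the inequality by $t_d$, and add its version with $w=\zeta_d$ multiplied by $t_d^2-t_d=t_{d-1}^2$. This shows that
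$$t_{d-1}^2\big(\Phi(\zeta_d)-\Phi(w)\big)+\frac1{2s}\|z_d-w\|^2\tag{6}$$
is nonincreasing. Since $z_0=x$ and $t_{d-1}\ge d/2$, (5) follows. For the other claims take $w=x$, and then the projection of $x$ onto $S$, noting that $8/25<1/e$. □

The next algorithm keeps a list of candidate levels. After each stage it measures its progress and shortens the list to logarithmic size.

---
**Algorithm 2** Restart with $m$ stages

**Initialize:** Let $\bar m$ be the smaller of $m$ and the first $q\ge1$ with $\ell_q<64$. Set $\mathcal C_1=\{j\ge1:2^j\le N\}$.

**for** $q=1,\dots,\bar m-1$ **do**

Step i: Set $B=\lfloor N/\ell_q^3\rfloor$. For each $j\in\mathcal C_q$, run $\lfloor B/(5\cdot2^j)\rfloor$ blocks of level $j$. Call the resulting point $x$.

Step ii: Run one block of length $B$, with output $x^+$. With $\zeta_0$ the original starting point, set
$$\hat k=\log\frac{\Phi(\zeta_0)-\Phi(x^+)}{\Phi(x)-\Phi(x^+)},$$
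or $\hat k=0$ if the denominator vanishes.

Step iii: Set $\mathcal C_{q+1}=\big\{j\ge1:\ N2^{-j}\in[1,10\ell_q^3]\cup[\hat k/2,\,20\ell_q^3\hat k]\big\}$.

**end for**

For each $j\in\mathcal C_{\bar m}$, run $\lfloor N2^{-j}/(80\ell_{\bar m})\rfloor$ blocks of level $j$.

**return** the current point

---

## 4 Construction of the hard functions

We build a function from nested layers, each visible only near the minimizer of the previous ones. One stage is defeated by two layers. The first is essentially quadratic, and Lemma 1 shows that at a random conditioning only a few queries come close to its minimizer. The second is a chain that those few queries cannot traverse.

Throughout this section $N\ge5$ and $\delta=N^{-2}$. A function has *type $(j,\epsilon)$* if its curvature lies in $[4^{-j}-\epsilon,1+\epsilon]$. Let $f$ be a function on a Euclidean space $X$, with a *marked point* $x^*$. Given a radius $r\in(0,1]$, put
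$$\rho=N^{-5}r,\qquad\eta=N^{-10}r,\qquad w=r/(N^2+1).$$
Draw $\iota$ uniformly from $\{1,\dots,N^2\}$ and call $\{x:\iota w<\|x-x^*\|<(\iota+1)w\}$ the *shell*. On the shell let
$$\chi(x)=\cos^2\Big(\frac\pi2\Big(\frac{\|x-x^*\|}w-\iota\Big)\Big).$$
Set $\chi=1$ on the ball that the shell encloses and $\chi=0$ beyond the shell. For a quadratic form $Q$ and a function $V$ on another Euclidean space $U$, define
$$\tilde f(x,u)=f(x)+Q(u)+\chi(x)V(u).\tag{7}$$
We identify $X$ with $X\times\{0\}$.

**Lemma 3.** *Let $f$ have type $(j,\epsilon)$, let $Q$ and $Q+V$ have type $(j,\delta)$, and suppose that $|V|\le\rho^2$ and $\|\nabla V\|\le\rho$. Then:*

*(i). $\tilde f$ has type $(j,\epsilon+2\delta)$.*

*(ii). $f$ and $\tilde f$ have the same value and gradient at every $x\in X$ with $\|x-x^*\|\ge r$.*

*(iii). A given $x$ lies in the shell with probability at most $\delta$. If it does not, then $\chi(x)\in\{0,1\}$ and*
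$$\nabla\tilde f(x,u)=\big(\nabla f(x),\ \nabla Q(u)+\chi(x)\nabla V(u)\big).$$
*This formula always holds at $x^*$, with $\chi(x^*)=1$.*

*Proof.* Parts (ii) and (iii) follow from the definitions. For (i), note that $\|\nabla\chi\|\le2/w$ and $\|\nabla^2\chi\|\le5/w^2$. Almost everywhere, the Hessian of $\tilde f$ differs from
$$\operatorname{diag}\big(\nabla^2f,\ (1-\chi)\nabla^2Q+\chi\nabla^2(Q+V)\big)$$
by a matrix of norm at most $5\rho^2/w^2+2\rho/w\le20N^{-6}+4N^{-3}\le\delta$. □

A *frozen stage* on $X$ consists of an interval $I\subset\{0,\dots,N\}$, vectors $a_k\in X$ and scalars $h_{k,i}$. Its *points* on a function $F$, defined on $X$ or on a larger space, are
$$y_k=a_k-\sum_{i\in I,\ i<k}h_{k,i}\nabla F(y_i),\qquad k\in I.\tag{8}$$
In Lemmas 4–6 we fix a frozen stage, denote its points on $f$ by $x_k$, and assume that $\nabla f(x^*)=0$. The extensions defined below do not depend on the stage.

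**Spectral extension of level $j$.** Let $U=\mathbb R^{2N^2+1}$, and let $\Lambda$ be diagonal with entries equally spaced from $4^{-j}$ to $1$. Put
$$Q(u)=\tfrac12\langle u,\Lambda u\rangle,\qquad u^*=\eta(1,\dots,1),\qquad b=\Lambda u^*.$$
Lemma 3 requires a bounded $V$, so we replace the linear function $-\langle b,u\rangle$ by a sawtooth. Let $Z$ be the 1-periodic function with $Z(0)=0$ and
$$Z'(t)=1-4\delta^{-2}\max\{0,\min\{t,\delta-t\}\},\qquad0\le t\le1.$$
Then $|Z|\le1$, $|Z'|\le2/\delta$ and $|Z''|\le4/\delta^2$. Moreover $Z'(t)=1$ unless the fractional part of $t$ lies in $(0,\delta)$. Draw $\vartheta$ uniformly from $\{\delta,2\delta,\dots,1\}$, independently of $\iota$, and set
$$V(u)=-\rho^2Z\big(\vartheta+\langle b,u\rangle/\rho^2\big).$$
Since $\|b\|\le2N\eta=2N^{-4}\rho$, we have $\|\nabla V\|\le\rho$ and $\|\nabla^2V\|\le16N^{-4}\le\delta$. So Lemma 3 applies. The new marked point is $(x^*,u^*)$, and $\|u^*\|\le1/N$.

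**Lemma 4.** *There are polynomials $p_k$, $k\in I$, with $\deg p_k\le N$ and $p_k(0)=1$, which depend on $\iota$ but not on $j$ or $\vartheta$, and have the following property. For each $j\ge1$, with probability at least $1-3/N$, the marked point of the spectral extension is critical and the points of the stage on that extension satisfy*
$$\|y_k-(x^*,u^*)\|\ge N^{-11}r\,e^{-K_j(p_k)},\qquad k\in I.$$
*If $k=\min I$, then $p_k\equiv1$.*

*Proof.* Define recursively
$$p_k(\lambda)=1+\lambda\sum_{i\in I,\ i<k}h_{k,i}\big(1-p_i(\lambda)-\chi(x_i)\big),$$
and put $u_k=u^*-p_k(\Lambda)u^*$. Then
$$u_k=-\sum_{i\in I,\ i<k}h_{k,i}\big(\Lambda u_i-\chi(x_i)b\big).$$
These vectors do not depend on $\vartheta$. For a given $u$, at most one value of $\vartheta$ gives $\nabla V(u)\ne-b$. Hence, except with probability $(2N+3)\delta\le3/N$, no $x_k$ lies in the shell and $\nabla V=-b$ at $u^*$ and at every $u_k$.

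On this event, Lemma 3(iii) shows that $(x^*,u^*)$ is critical. By induction in (8), it also shows that $y_k=(x_k,u_k)$. Finally, Markov's inequality gives $\|p_k(\Lambda)u^*\|\ge\frac\eta2e^{-K_j(p_k)}$. □

**Chain extension of level $j$ and length $M$.** Let $0\le M\le N$ and $U=\mathbb R^{M+1}$, with coordinates $u^{(1)},\dots,u^{(M+1)}$. We use the conventions $u^{(0)}=\eta$ and $u^{(M+2)}=u^{(M+1)}$. Put
$$Q(u)=\tfrac12\,4^{-j}\|u\|^2,\qquad D(u)=8^{-1/2}\big(u^{(i)}-u^{(i-1)}\big)_{i=1}^{M+1},\qquad V(u)=\Psi(\|D(u)\|).$$
Here $\Psi(0)=0$, $\Psi'(t)=t$ for $t\le\eta$, and $\Psi'(t)=\max\{0,\eta-\delta(t-\eta)\}$ for $t\ge\eta$.

The function $\Psi(\|\cdot\|)$ has curvature in $[-\delta,1]$, and the linear part of $D$ has squared norm at most $1/2$. Thus $V$ has curvature in $[-\delta,1/2]$. Also $|V|\le\eta^2/\delta\le\rho^2$ and $\|\nabla V\|\le\eta\le\rho$, so Lemma 3 applies.

Define $\sigma>0$ by $\cosh\sigma=1+4^{1-j}$, so that $\sigma\le3\cdot2^{-j}$. The new marked point is $(x^*,u^*)$, where
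$$u^{*(i)}=\eta\,\frac{\cosh(\sigma(M+3/2-i))}{\cosh(\sigma(M+3/2))}.$$
Again $\|u^*\|\le1/N$.

**Lemma 5.** *The marked point of the chain extension is critical. Suppose that $\|x_k-x^*\|<r$ for at most $M$ indices $k$. Then, with probability at least $1-2/N$, all points of the stage on that extension satisfy*
$$\|y_k-(x^*,u^*)\|\ge N^{-11}r\exp(-3M2^{-j}).$$

*Proof.* The coordinates of $u^*$ are positive and decrease from $u^{*(0)}=\eta$, so $\|D(u^*)\|\le\eta$. The $i$th coordinate of $\nabla(Q+V)(u^*)$ is therefore
$$4^{-j}u^{*(i)}+\tfrac18\big(2u^{*(i)}-u^{*(i-1)}-u^{*(i+1)}\big)=0.$$
This proves the first claim.

Except with probability $(N+1)\delta\le2/N$, no $x_k$ lies in the shell. Then $y_k=(x_k,u_k)$ for some $u_k$, and the $U$-component of the gradient at $y_k$ is $4^{-j}u_k+\chi(x_k)\nabla V(u_k)$. If $u$ is supported on its first $l$ coordinates, then $\nabla V(u)$ is supported on its first $l+1$. By induction, $u_k$ is supported on its first $\sum_{i\in I,\,i<k}\chi(x_i)\le M$ coordinates. Hence
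$$\|u_k-u^*\|\ge u^{*(M+1)}\ge\eta e^{-\sigma(M+1)},$$
and $e^\sigma\le e^{3/2}\le N$ completes the proof. □

**Double extension.** Let $f$ have type $(j_0,\epsilon)$, let $J\ge1$ be an integer and let $\tau\in(0,1]$. Draw $j$ uniformly from $\{j_0+1,\dots,j_0+J\}$. First apply the spectral extension of level $j$ with radius $r$. Then apply the chain extension of level $j$ with
$$\text{length }\lfloor\tau N\rfloor\quad\text{and radius}\quad r'=N^{-11}r\exp(-\tau N2^{-j}).$$
All draws are independent.

**Lemma 6.** *With probability at least $1-14/(J\tau^2)-5/N$, the marked point of the double extension is critical and its distance from every point of the stage is at least*
$$N^{-22}r\exp(-4\tau N2^{-j}).\tag{9}$$

*Proof.* Condition on the shell of the spectral extension. The polynomials $p_k$ are then fixed, and $j$ is still uniform. Call $k$ *deep* if $2^jK_j(p_k)>\tau N$.

By Lemma 1, $\mathbb E[2^jK_j(p_k)]\le7N/J$, so each $k$ is deep with probability at most $7/(J\tau)$. Since $|I|\le2N$, more than $\tau N$ indices are deep with probability at most $14/(J\tau^2)$.

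On the event of Lemma 4, only points with deep indices can be closer than $r'$ to the marked point of the spectral extension. Lemma 5, applied to that extension with radius $r'$, now gives (9). □

## 5 Convergence analysis and lower bounds

### 5.1 Methods with $m$ stages

**Theorem 7.** *Let Assumption 1 hold. Algorithm 2 uses at most $N$ gradient evaluations and at most $2m-1$ objective values, and its output $y$ satisfies*
$$\Delta(y)\le\exp\Big(1-\frac{N\sqrt{\mu/L}}{160\max\{64,\ell_m\}}\Big)\Delta(\zeta_0).$$
*For $\psi=0$ it is a method with budget $N$ and $m$ stages.*

*Proof.* *Cost.* For $1\le q<\bar m$ we have $\ell_q\ge64$ and $N\ge2^{\ell_q}\ge\ell_q^3$, so $B\ge\max\{1,N/(2\ell_q^3)\}$. Counting powers of two gives
$$|\mathcal C_1|\le\ell_1,\qquad|\mathcal C_{q+1}|\le6\log_2\ell_q+11\le8\ell_{q+1}.$$
Including one call at $x^+$, stage $q<\bar m$ makes at most $(8\ell_q+2)B\le N/\ell_q$ calls. These numbers sum to at most $N/32$, and the last stage makes at most $N/2$ calls.

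The schedule of each stage is fixed at its start. The values at $\zeta_0$ and $x$ come with the first calls of blocks. After padding with idle queries, the algorithm therefore fits Definition 1.

*Rate.* Choose $j^*\ge1$ with $2^{-j^*}\le\sqrt{\mu/L}\le2^{1-j^*}$, and put $k^*=N2^{-j^*}$. By Lemma 2, no block increases the gap, and each block of length at least $5\cdot2^{j^*}$ divides it by at least $e$. The claim is thus immediate if $k^*<1$.

Suppose that $k^*\ge1$. We show that at the start of each stage $q$,
$$j^*\in\mathcal C_q\quad\text{or}\quad\text{the current gap is at most }e^{-k^*}\Delta(\zeta_0).\tag{10}$$
This holds for $q=1$, and the second alternative persists once it holds. So let $j^*\in\mathcal C_q$ with $q<\bar m$.

If $5\cdot2^{j^*}>B$, then $1\le k^*\le10\ell_q^3$, and hence $j^*\in\mathcal C_{q+1}$.

Otherwise $\Delta(x^+)\le\Delta(x)/e$. We may assume $\Delta(x)>0$ and put $k=\log(\Delta(\zeta_0)/\Delta(x))$. Step i gives
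$$k\ge\Big\lfloor\frac B{5\cdot2^{j^*}}\Big\rfloor\ge\max\Big\{1,\frac{k^*}{20\ell_q^3}\Big\}.$$
Since $e^{\hat k}=(\Delta(\zeta_0)-\Delta(x^+))/(\Delta(x)-\Delta(x^+))$, we have $k\le\hat k\le k+1\le2k$. If $k\ge k^*$, the second alternative of (10) holds. If not, then $\hat k/2\le k^*\le20\ell_q^3\hat k$, so $j^*\in\mathcal C_{q+1}$. This proves (10).

By (10), the relative gap after the last stage is at most $\exp(-\lfloor k^*/(80\ell_{\bar m})\rfloor)$. It remains to use $k^*\ge\frac12N\sqrt{\mu/L}$ and $\ell_{\bar m}\le\max\{64,\ell_m\}$. □

**Theorem 8.** *There are absolute constants $c,C>0$ such that, for all $N,m\ge1$,*
$$c\,\ell_m\le g_m(N)\le C\,\ell_m.$$
*In particular, $\log^*N$ stages suffice for bounded overhead, and bounded overhead requires $\log^*N-\mathcal O(1)$ stages.*

*Proof.* The upper bound is Theorem 7. For the lower bound, rescale so that $L=2$ and take $\zeta_0=0$. Since $g_m(N)\ge1$, we may assume that $N$ exceeds a large absolute constant.

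*Parameters.* Put $J_0=N$ and $J_{q+1}=\lfloor\frac1{24}\log_2J_q\rfloor$ as long as $J_q\ge1$. By induction $\ell_q\le32(J_q+1)$, because
$$\log_2(64J_q)\le6+24(J_{q+1}+1).$$
If $J_q=0$ for some $q\le m$, then $\ell_m\le32$ and there is nothing to prove. So assume $J_m\ge1$. Then $\ell_m\le64J_m$, and for $0\le q<m$,
$$J_q^{1/3}\ge256^{J_{q+1}},\qquad J_{q+1}+\dots+J_m\le2J_{q+1}.\tag{11}$$
The integers $J_q$ decrease strictly, so $m\le J_1\le\log N$.

*The random function.* Start from $f_0=0$ on the space $\{0\}$, with $j_0=0$ and $r_0=1$. For $1\le q<m$, let $f_q$ be the double extension of $f_{q-1}$ with base level $j_{q-1}$ and
$$J=J_q,\qquad\tau=J_q^{-1/3},\qquad r=r_{q-1}.$$
Denote the level drawn by $j_q$, and the quantity (9) by $r_q$. Finally, draw $j_m$ uniformly from $\{j_{m-1}+1,\dots,j_{m-1}+J_m\}$. Let $\phi$ be the spectral extension of $f_{m-1}$ with level $j_m$ and radius $r_{m-1}$.

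The dimension does not depend on the draws. We regard each $f_q$ as defined on a coordinate subspace of the final space.

By (11), $2^{j_m}\le4^{J_1}\le N^{1/12}$. By Lemma 3(i), $\phi$ has type $(j_m,4m\delta)$. Its curvature therefore lies in $[\mu,2]$, where
$$\mu=4^{-j_m}/2,\qquad\sqrt{\mu/L}=2^{-j_m-1}\ge N^{-1/12}/2.$$
The marked point $x^*$ of $\phi$ has norm at most $2m/N\le1$.

*The run.* Fix a method with $m$ stages and fix its seed. Unused stages are treated as empty. Let $\mathcal G_q$ be the event that the marked point of $f_q$ is critical and that all points of the first $q$ stages, run on $f_q$, are at distance at least $r_q$ from it. The event $\mathcal G_0$ is certain.

Condition on a function $f_{q-1}$ for which $\mathcal G_{q-1}$ holds. Later extensions move the marked point only in new orthogonal directions, and they use radii at most $r_{q-1}$. By Lemma 3(ii), they change no answer of the first $q-1$ stages. The interval and the coefficients of stage $q$ are thus determined before the new draws are made. By (3), this stage is a frozen stage on the space of $f_{q-1}$, with $a_k$ collecting the gradients of the earlier stages.

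For $q<m$, Lemma 6 shows that $\mathcal G_q$ fails with conditional probability at most $14J_q^{-1/3}+5/N$.

For $q=m$, Lemma 1 gives $2^{j_m}K_{j_m}(p_N)\le28N/J_m$ except with probability $1/4$. By Lemma 4, except with conditional probability $1/4+3/N$, the point $x^*$ is critical and
$$\|y_N-x^*\|\ge N^{-11}r_{m-1}\exp(-28N2^{-j_m}/J_m).\tag{12}$$
If $N$ belongs to an earlier stage, (12) already follows from $\mathcal G_{m-1}$. By (11), the total failure probability is at most $14/255+1/4+5m/N<1/3$.

*The error.* Again by (11),
$$\sum_{q=1}^{m-1}2^{-j_q}J_q^{-1/3}\le2^{-j_m}\sum_{q=1}^{m-1}64^{-J_{q+1}}\le\frac{2^{-j_m}}{63J_m}.$$
So (9) and (12) give $\|y_N-x^*\|\ge N^{-22m}\exp(-29N2^{-j_m}/J_m)$.

On the same event, $x^*$ minimizes $\phi$ and $\Delta(0)\le\|x^*\|^2\le1$. Since $\mu/2\ge1/N$,
$$\Delta(y_N)\ge N^{-45m}\exp\Big(-\frac{116N\sqrt{\mu/L}}{J_m}\Big)>\exp\Big(1-\frac{117N\sqrt{\mu/L}}{J_m}\Big)\Delta(0).$$
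The last inequality holds for large $N$ because $N\sqrt{\mu/L}/J_m\ge N^{11/12}/(2\log N)$ and $m\le\log N$.

This happens with probability at least $2/3$ for every seed. By averaging, on one of the finitely many possible functions it happens with probability at least $2/3$ over the seed. Hence (4) fails for $g\le J_m/117$, and $g_m(N)\ge\ell_m/(64\cdot117)$. □

**Remark 1.** On quadratic functions, two stages already give bounded overhead. The first stage runs gradient descent. Its answers determine $\phi$ on the affine hull of the queries, so the second stage can return the conjugate-gradient iterate. The hierarchy in Theorem 8 is therefore a nonquadratic phenomenon.

### 5.2 Open-loop methods

**Theorem 9.** *Let $R(d,j)\ge0$ be given for $d,j\ge1$, and consider the guarantee*
$$\Delta(\zeta_d)\le e^{-R(d,j)}\Delta(\zeta_0)\quad\text{whenever }\mu\ge4^{-j}L.\tag{13}$$

*(i). If an open-loop method satisfies (13) on all one-dimensional quadratics, then $\sum_j2^jR(d,j)\le14d$ for all $d$.*

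*(ii). Let $R$ be integer-valued and nondecreasing in $d$, with $\sum_j2^jR(d,j)\le d/5$ for all $d$. Then a fixed sequence of blocks satisfies (13) on every problem obeying Assumption 1.*

*Proof.* (i). On $\phi(u)=\lambda Lu^2/2$ we have $\zeta_d=p(\lambda)\zeta_0$, where $\deg p\le d$ and $p(0)=1$. The relative gap is $p(\lambda)^2$, so $R(d,j)\le2K_j(p)$. Apply Lemma 1.

(ii). For each pair $i,j\ge1$ with $i\le\sup_dR(d,j)$, create a block of level $j$ with deadline $\min\{d:R(d,j)\ge i\}$. Run the blocks in order of their deadlines, and continue with blocks of level one if they run out.

The blocks with deadline at most $d$ have total length $5\sum_j2^jR(d,j)\le d$. So $R(d,j)$ blocks of level $j$ are complete after $d$ iterations. By Lemma 2, each of them divides the gap by at least $e$, and no complete or partial block increases it. □

**Corollary 10.** *Let $W:[0,\infty)\to[0,\infty)$ be nondecreasing. There are an open-loop method and a constant $C$ such that*
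$$\Delta(\zeta_d)\le C\exp\big(-W(d\sqrt{\mu/L})\big)\Delta(\zeta_0)$$
*for all $d$ and all problems obeying Assumption 1 if and only if*
$$\int_1^\infty\frac{W(u)}{u^2}\,du<\infty.$$

*Proof.* Suppose that the bound holds. Apply Theorem 9(i) with $R(d,j)=\max\{0,W(d2^{-j})-\log C\}$, and let $d\to\infty$ through powers of two. This gives $\sum_{i\ge0}2^{-i}W(2^i)<\infty$, which is equivalent to the integral condition.

Conversely, put $W_A=W\mathbf 1_{\{W>A\}}$. Choose $A\ge\max\{1,W(1)\}$ so large that $\int_0^\infty W_A(u)u^{-2}du\le1/20$. With $u_j=d2^{1-j}$, set $R(d,j)=\max\{0,\lceil W(u_j)-A\rceil\}$. Then
$$\sum_j2^jR(d,j)\le2d\sum_j\frac{W_A(u_j)}{u_j}\le4d\int_0^\infty\frac{W_A(u)}{u^2}\,du\le\frac d5.$$
Apply Theorem 9(ii) at a level $j$ with $2^{-j}\le\sqrt{\mu/L}\le2^{1-j}$. The bound follows with $C=e^A$. □

For example, $W(u)=u/\log^2(e+u)$ is attainable, whereas $W(u)=u/\log(e+u)$ is not. A single schedule, which makes no tests and knows neither $\mu$ nor $\varepsilon$, therefore reaches a small relative accuracy $\varepsilon$ in
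$$\mathcal O\big(\sqrt{L/\mu}\,\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^2\big)$$
iterations.

Theorem 9(i) concerns the iterate reported at a prescribed time. In practice one stops when a criterion is met, or returns the best point seen. The next result covers these options.

**Theorem 11.** *There are absolute constants $C,N_0$ with the following property. Let $N\ge N_0$. Consider a method (3) that fixes the coefficients of $y_0,\dots,y_{N-1}$ in advance, and chooses those of $y_N$ after seeing all answers. Then there are $\mu\ge LN^{-1/6}/4$ and $\phi$ with curvature in $[\mu,L]$ such that, with probability greater than $1/2$,*
$$\Delta(y_N)>\exp\Big(-\frac{CN\sqrt{\mu/L}}{\sqrt{\log N}}\Big)\Delta(\zeta_0).$$
*Consequently, no open-loop method with any stopping rule has complexity $\mathcal O(\sqrt{L/\mu}\log(1/\varepsilon))$ uniformly in $\mu$ and $\varepsilon$.*

*Proof.* Normalize as in Theorem 8. Apply the double extension to $f_0$ with $J=J_1\ge64$, $\tau=8J_1^{-1/2}$ and $r=1$. Then apply a spectral extension of the same level $j$, with radius (9).

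The method has the two stages $\{0,\dots,N-1\}$ and $\{N\}$, and $p_N\equiv1$ in the second. We apply Lemmas 6 and 4 as in Theorem 8. Except with probability $14/64+8/N<1/3$, the marked point is the minimizer and
$$\|y_N-x^*\|\ge N^{-33}\exp\big(-32N2^{-j}/\sqrt{J_1}\big).$$
With $\mu=4^{-j}/2$, the relative gap is then at least $N^{-67}\exp(-128N\sqrt{\mu/L}/\sqrt{J_1})$. For large $N$, the power of $N$ is absorbed into the exponent. Averaging over the seed gives the first claim.

A method that stops within $N$ evaluations can be continued to $N$ evaluations and still return its chosen point. Let $\varepsilon$ be the exponential factor in the statement, which tends to zero as $N\to\infty$. Reaching relative accuracy $\varepsilon$ then requires more than
$$N=C^{-1}\sqrt{\log N}\,\sqrt{L/\mu}\,\log(1/\varepsilon)$$
evaluations. □

## 6 Conclusions

When neither the conditioning nor the target accuracy is known, no preset choice of momentum, Hessian-driven damping or restarts attains the optimal accelerated rate. The exact limit for preset coefficients is a logarithmic integral. For a given budget, each re-tuning replaces the remaining loss by its logarithm, and no method of the form (3) does better.

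The lower bounds concern linear-span methods, and Theorems 8 and 11 use dimension $\mathcal O(N^2\log N)$. We have not optimized the constants and make no claim about numerical performance. One gap remains: when only the final output may be chosen adaptively, Theorems 7 and 11 place the overhead between the orders $\sqrt{\log N}$ and $\log N$.
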